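# KL-Entropy-Regularized RL Needs Batches of the Size of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent value iteration (MDVI) is value iteration with Kullback–Leibler (KL) and entropy regularization. Kozuno et al. (2022) proved that it is nearly minimax-optimal with a generative model when the accuracy $\varepsilon$ is small and each iteration draws a large batch. They asked whether the restriction on $\varepsilon$ is real. We show that neither condition can be dropped. With horizon $H$, batch size $M\le H$ and $\varepsilon\le1/\sqrt H$, MDVI needs $\widetilde\Omega(H^4/(M\varepsilon^2))$ samples per state-action pair, however its two regularization coefficients are tuned. We prove a matching upper bound for small $\varepsilon$, so the critical batch size is $H$ up to logarithms. We also show that no tuning of their algorithm is minimax-optimal for $\varepsilon\gg\sqrt H$, even when it returns a non-stationary policy.

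## 1 Introduction

A generative model lets a learner draw next states from any state-action pair of a Markov decision process (MDP). For effective horizon $H$, about $H^3/\varepsilon^2$ draws per pair are necessary and sufficient to find an $\varepsilon$-optimal policy.

Kozuno et al. (2022) showed that MDVI attains this rate without explicit variance reduction. Their guarantees require $\varepsilon\le1/\sqrt H$ for a non-stationary output and $\varepsilon\le1/H$ for the last policy. In both cases each iteration draws $M\ge H^3$ samples per pair. Since MDVI averages its errors over iterations, one might expect only the total number of samples to matter. This paper shows otherwise, with three consequences.

First, averaging over iterations cannot replace averaging within an iteration. For $M\le H$ and small $\varepsilon$, the best-tuned MDVI needs $\widetilde\Theta(H^4/(M\varepsilon^2))$ samples per pair.

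Second, batches of size $H$ are enough. In particular, the batch need not grow as $\varepsilon\to0$.

Lastly, a limited range of $\varepsilon$ is a property of the algorithm. The range in either theorem of Kozuno et al. cannot be extended beyond $\sqrt H$, up to logarithms. Without entropy regularization it cannot be extended beyond $1$.

## 2 Related work

We write $X$ and $A$ for the numbers of states and actions, $\gamma$ for the discount factor, and $H=1/(1-\gamma)$. A tilde hides factors polylogarithmic in $H,X,A,1/\varepsilon$ and the inverse failure probability $1/\delta$.

**Learning with a generative model.** The minimax rate $\widetilde\Theta(XAH^3/\varepsilon^2)$ is due to Azar et al. (2013) and Sidford et al. (2018). The closest algorithm-specific lower bound is that of Li et al. (2021), who show that Q-learning needs $\widetilde\Omega(H^4/\varepsilon^2)$ samples per pair. Like them, we exploit the bias of a maximum of noisy estimates (van Hasselt, 2010). Our source of noise is different: it is variance that MDVI itself creates in the action it currently rejects.

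**Range of valid $\varepsilon$.** Model-based methods are optimal for all $\varepsilon\le H$ (Li et al., 2020). Among model-free methods, Jin et al. (2024) reached $\varepsilon\le\sqrt H$, and Chen et al. (2026) reached the full range. Our lower bound therefore separates MDVI from other model-free algorithms.

**Regularization in MDPs.** MDVI and its averaging property come from Geist et al. (2019) and Vieillard et al. (2020). The family contains Speedy Q-learning (Azar et al., 2011) as an endpoint. Kitamura et al. (2023) extended the large-batch analysis to linear MDPs. These works give upper bounds and do not determine the dependence on $M$.

## 3 Preliminaries

We consider finite MDPs with transition matrix $P$ and rewards $r\in[-1,1]$. For functions $v$ of states and $q$ of pairs, $Pv$ is the expected next value, $\mathrm{Var}(v)=Pv^2-(Pv)^2$, and $(\pi q)(x)=\sum_a\pi(a|x)q(x,a)$. Let $\mathcal N^\pi=\sum_{t\ge0}(\gamma\pi P)^t$, so that $v^\pi=\mathcal N^\pi\pi r$.

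An optimal policy is denoted by $\pi_*$ and its value by $v^*$. The *loss* of $\pi$ is $\|v^*-v^\pi\|_\infty$. The span of $v$ is $\max v-\min v$, and $t^\pm=\max\{\pm t,0\}$.

## 4 Mirror Descent Value Iteration and Main Results

For a KL coefficient $\tau$ and an entropy coefficient $\kappa$, put $\alpha=\tau/(\tau+\kappa)$ and $\beta=1/(\tau+\kappa)$. We allow all $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, with $\kappa=(1-\alpha)/\beta$. Starting from $s_0=0$ and $w_0=w_{-1}=0$, MDVI$(\alpha,\beta,K,M)$ computes, for $k=0,\dots,K-1$,
$$v_k=w_k-\alpha w_{k-1},\quad q_{k+1}=r+\gamma\widehat P_kv_k,\quad s_{k+1}=q_{k+1}+\alpha s_k,\quad w_{k+1}=\tfrac1\beta\log\sum_ae^{\beta s_{k+1}(\cdot,a)}.$$
Here $\widehat P_k$ averages $M$ fresh independent next states per pair. The policies are $\pi_k\propto e^{\beta s_k}$. Adding state-independent constants to $w_k$ does not change them.

For $\beta=\infty$, $w_k$ is the maximum of $s_k$ and $\pi_k$ is greedy. This is Algorithm 1 of Kozuno et al. The output is either $\pi_K$ or the non-stationary policy $\pi'_K$ that plays $\pi_K,\pi_{K-1},\dots,\pi_0,\pi_0,\dots$. We say that a run *fails* if **both** outputs have loss greater than $\varepsilon$.

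Let $A_k=\sum_{j<k}\alpha^j$, $\xi_k=\gamma(\widehat P_{k-1}-P)v_{k-1}$ and $E_k=\sum_{j=1}^k\alpha^{k-j}\xi_j$. As in Kozuno et al., telescoping gives
$$s_k=A_kr+\gamma Pw_{k-1}+E_k.\tag{1}$$
Also $w_k=\max_\pi(\pi s_k+\mathrm{Ent}(\pi)/\beta)$, with maximizer $\pi_k$. Inserting $\pi_{k-1}$, or $\pi_k$, into both terms of $v_k$ gives
$$\pi_{k-1}q_k\le v_k\le\pi_kq_k+\kappa\log A\qquad(k\ge2).\tag{2}$$

**Why does the batch size matter?** Here is the intuition. Our example has two equally good actions, which start cycles of lengths 2 and 3. Actions are sticky, in that the agent is often forced to repeat its last choice (compare Machado et al., 2018). The cycle of the currently preferred action is periodic, so noise at different phases does not mix, and $v_k$ oscillates with amplitude $H/\sqrt M$.

Since 2 and 3 are coprime, the rejected action reads this oscillation at a random phase. Its error then has variance $H^2/M^2$ instead of $H/M$. As the actions trade places, the maximum turns these errors into a bias of order $H^2/(M\sqrt K)$.

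**Main theoretical results.**

**Theorem 1.** *There are absolute constants $c_1,H_0>0$ with the following property. Let $H\ge H_0$, $\alpha\in[0,1]$, $\beta\in(0,\infty]$ and $0<\varepsilon\le c_1H/\log H$. If $\beta<\infty$, assume also $\varepsilon\le1/\sqrt H$. Suppose that either $K\le H$, or*
$$M\le H\quad\text{and}\quad KM\le\frac{c_1H^4}{M\varepsilon^2\log^2H}.$$
*Then MDVI$(\alpha,\beta,K,M)$ fails with probability at least $1/2$ on some MDP with two actions and $O(H+\varepsilon^{-1}H\log H)$ states.*

The example has $\log X=O(\log(H/\varepsilon)+\log H)$, so logarithmic factors in an upper bound cannot absorb the gap.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $H\ge2$, $\varepsilon,\delta\in(0,1)$, $\bar M=\min\{M,H\}$ and $\iota=\log(8KXA/\delta)$. If $\alpha=1$, $\beta=H^{-4}$ and*
$$K\ge c_2\iota^2\Big(\frac{H^4}{M\bar M\varepsilon^2}+\frac{H^5}{\varepsilon}\Big),$$
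*then on every MDP, $\pi_K$ has loss at most $\varepsilon$ with probability at least $1-\delta$.*

For $M\le H$ and $\varepsilon\le H^{-3}$ the first term dominates, so the two theorems match.

**Corollary 1.** *For $H\ge H_0$, $M\le H$ and $\varepsilon\le H^{-3}$, the worst-case number of samples per pair needed by the best-tuned MDVI with batch size $M$ is $\widetilde\Theta(H^4/(M\varepsilon^2))$.*

**Corollary 2.** *Let $\beta=\infty$, $H\ge H_0$ and $\varepsilon\le c_1H/\log H$. For an absolute constant $c_3>0$ and any batch size, the conclusion of Theorem 1 holds in each of these cases:*

*(a) $\alpha$ is arbitrary, $\varepsilon\ge\sqrt H$ and $KM\le c_3H^{5/2}/(\varepsilon\log H)$;*

*(b) $\alpha=1$, $\varepsilon\ge1$ and $KM\le c_3H^3/(\varepsilon^{3/2}\log H)$.*

Up to logarithms, these thresholds exceed $H^3/\varepsilon^2$ by the factors $\varepsilon/\sqrt H$ and $\sqrt\varepsilon$.

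## 5 Proofs of the Main Results

**Notation.** The symbols $c$ and $\square$ denote small and large positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Let $\mathcal F_k$ be generated by the samples used in $q_1,\dots,q_k$. Put $T=A_K\le K$. Then $A_k\ge kT/K$ for $k\le K$, and $\alpha^j\ge1-j/T$.

Sequences vanish at negative indices. With $\rho=\gamma^2$, define the commuting operators
$$(Bf)_k=\rho f_{k-1},\qquad\nabla f_k=f_k-\alpha f_{k-1},\qquad Q_2=1+B,\qquad Q_3=1+B+B^2.$$
Thus $\nabla w=v$ and $\nabla E=\xi$.

### 5.1 Proof of Theorem 1 (Lower Bound)

We fix a large constant $C_0\ge320$ at the end of the proof. We then set $c_1=C_0^{-2}$ and take $H_0$ large in terms of $C_0$. The constants $c$ and $\square$ do not depend on $C_0$. The lemmas below are proven in Appendix B.

**Lemma 1.** *If $K\le100H$ or $\beta T\le H/(4\varepsilon)$, then MDVI fails on a deterministic two-action MDP with $O(H)$ states.*

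From now on assume that neither condition holds. Define
$$\Delta=\frac{C_0\varepsilon\log H}{H},\qquad\nu=\frac HM\ge1,\qquad g_0=\frac\nu\Delta.$$
The hypotheses give $KM^2\Delta^2\le H^2$, and hence
$$\Delta\le1,\quad M^2\Delta^2\le H,\quad M^2T\Delta^2\le H^2,\quad T\Delta\le Hg_0,\quad1/\beta\le4T\varepsilon/H.\tag{3}$$
Call the memory *long* if $T\Delta>100g_0$, and *short* otherwise. Long memory implies $T>100$ and $\alpha\ge0.99$.

**The MDP.** In this subsection $\{a,b\}=\{2,3\}$. The parameters are an integer $J$ and costs $\theta_1,\dots,\theta_J$. Let $p_m=2^{-m-1}$ for $1\le m\le J$, and $p_0=1-\sum_{m\ge1}p_m\ge1/2$. Unspecified rewards are zero.

- A trap $\bot$ is absorbing with reward $-1$ under both actions. Where only one action is described below, the other is a *dummy* that pays $-1$ and leads to $\bot$.
- States $\oplus$ and $\ominus$ have self-loops with rewards $1/4$ and $-1/4$.
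- From $z_a$, the agent moves to each of $\oplus,\ominus$ with probability $(1-\gamma^a)/2$. With probability $\gamma^ap_m$, $0\le m\le J$, it moves to $x_{2,m}$ if $a=2$, and to a state $x'_m$ that leads to $x_{3,m}$ if $a=3$.
- At $x_{a,m}$, the action *stay* leads to $z_a$. If $m\ge1$, the action *switch* leads to $z_b$ and pays $-\gamma\theta_m$.
- At a state $o$, the action *enter* leads uniformly to one of $z_2,x_{2,0},z_3,x_{3,0},x'_0$. The action *leave* pays $3\varepsilon/H$ and leads to a state with a self-loop paying $3\varepsilon/H$.

If $\beta<\infty$ and the memory is long, we use the *graded* MDP, with $J=\lceil4\log H\rceil$ and $\theta_m=32(2J-m)\varepsilon/H$. Since $\varepsilon\le1/\sqrt H$ in this case,
$$\theta_m\le\Delta\le\tfrac14,\qquad g_0\ge H^{5/4},\qquad T\ge H^2,\qquad T\varepsilon/H\ge H+T\Delta/H.\tag{4}$$
In all other cases we use the *plain* MDP, with $J=1$ and $\theta_1=0$. It has 13 states.

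Let $S_{a,k}=w_k(z_a)$. Let $\xi_{a,k}$ and $E_{a,k}$ be the errors of the non-dummy action at $z_a$, and $V_{a,k}=\mathbb E[\xi_{a,k}^2|\mathcal F_{k-1}]$. Put $\phi(t)=(\gamma\beta)^{-1}\log(1+e^{\gamma\beta t})$, read as $t^+$ if $\beta=\infty$. The gains from switching are
$$\varphi_{a,m,k}=\phi(S_{b,k}-S_{a,k}-A_{k+1}\theta_m),\qquad\Phi_{a,k}=\sum_{m\ge1}p_m\varphi_{a,m,k}\ge0.$$

**Lemma 2.** *Every $v_k$ has span at most $3H$, and*
$$(1-B^a)S_a=E_a+B^a\Phi_a+e_a,\qquad0\le e_{a,k}\le\square/\beta.\tag{5}$$
*For $k\ge K/3$,*
$$MV_{a,k}\asymp H+\sum_{m\ge1}p_m(\nabla\varphi_{a,m,k-a})^2,\tag{6}$$
*and in the graded MDP also $e_{a,k}\le H^{-2}$.*

The gains are driven by one linear combination of the errors. Let
$$Y=Q_3E_2-Q_2E_3,\qquad Z_k=(\alpha^2+\alpha\rho+\rho^2)E_{2,k}-(\alpha^2+\alpha\rho)E_{3,k},$$
so that $Z_k=\mathbb E[Y_{k+2}|\mathcal F_k]$.

**Lemma 3.** *For $K/2\le k<K$, $\ |Y_k|\le\square\sum_{i=k-4}^k(\Phi_{2,i}+\Phi_{3,i})+\square T\varepsilon/H$.*

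The next lemma is the main step. After any history, a gap of size $g$ produces variance of order $g^2$ within $g/\Delta$ iterations.

**Lemma 4.** *Assume long memory. Let $k\ge K/2$, $g=\max\{|Z_k|,g_0\}$ and $n=\lceil g/\Delta\rceil$. If $g\le T\Delta/10$ and $k+n\le K$, then*
$$\mathbb P\Big(\sum_{j=k+1}^{k+n}(V_{2,j}+V_{3,j})\ge cg^2\ \Big|\ \mathcal F_k\Big)\ge c.$$

**Lemma 5.** *For $3K/4\le k\le K$, $\ \mathbb E|Z_k|\ge cT\Delta/\log H$.*

*Proof of Theorem 1.* Since $\mathbb EE_a=0$ and $e_a\ge0$, unrolling (5) gives
$$\mathbb ES_{a,k}\ge\sum_{i\ge1}\rho^{ai}\,\mathbb E\Phi_{a,k-ai}.$$
At the five successors of *enter*, $w_{K-1}$ is at least $\gamma^{m-1}S_{a,K-m}$, for $a\in\{2,3\}$ and $1\le m\le a$ respectively. These indices cover all residues modulo $a$. By (1),
$$\mathbb Es_K(o,\text{enter})\ge c\sum_{K-H\le k\le K-4}\mathbb E(\Phi_{2,k}+\Phi_{3,k}).$$
For these $k$, Jensen's inequality and Lemma 5 give $\mathbb E|Y_k|\ge\mathbb E|Z_{k-2}|\ge cC_0T\varepsilon/H$. Lemma 3 then yields
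$$\mathbb Es_K(o,\text{enter})\ge(cC_0-\square)T\varepsilon\ge8T\varepsilon$$
for $C_0$ large.

On the other hand, $s_K(o,\text{leave})\le3T\varepsilon+H/\beta\le7T\varepsilon$. The difference of the two scores has mean at least $T\varepsilon$, and it is at most $3HT$ by the span bound. So it is positive with probability at least $\varepsilon/(3H)$.

On that event both outputs play *enter* at $o$ with probability at least $1/2$. Entering is worth at most $0$ under any continuation, while leaving is worth $3\varepsilon$. Both losses are therefore at least $3\varepsilon/2$.

Finally, take $\lceil3H/\varepsilon\rceil$ disjoint copies of the MDP. They evolve independently, so the run fails with probability at least $1-1/e$. ∎

### 5.2 Proof of Theorem 2 (Matching Upper Bound)

We adapt the error propagation and total variance arguments of Kozuno et al. The new ingredient is Lemma 7, which uses the slow movement of the policy at finite $\beta$.

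Subtract $\beta^{-1}\log A$ in the definition of $w_k$ for $k\ge1$. Then $w_k\le\pi_ks_k$, and (2) holds for all $k\ge1$ with $\kappa=0$. Hence $|v_k|,|q_k|\le H$. Let $\ell_k$ be the loss of $\pi_k$, and $L=\lceil H\log H\rceil$. The two lemmas are proven in Appendix C.

**Lemma 6.** *For $1\le k\le K$, $\ k(v^*-v^{\pi_k})\le(\mathcal N^{\pi_k}\pi_k+\mathcal N^{\pi_*}\pi_*)|E_k|+3H^5\iota$.*

**Lemma 7.** *Every stationary $\pi$ satisfies $\gamma^2\mathcal N^\pi\pi\,\mathrm{Var}(v^\pi)\le2H^2$. For $k\ge L$, pointwise,*
$$\mathbb E[(v_k-v^{\pi_{k-L}})^2\,|\,\mathcal F_{k-L}]\le\square H^2/\bar M.$$

*Proof of Theorem 2.* We use three concentration bounds from Appendix A. After a union bound, each fails with probability at most $\delta/4$.

First, Azuma's inequality gives $|E_k|\le\square H\sqrt{k\iota/M}$ for all $k\le K$. Lemma 6 and $\ell_k\le2H$ then give $\ell_k^2\le\square H^6\iota/k$. Therefore $\sum_{k<K}\ell_k^2\le\square H^6\iota^2\le\square KH$.

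Second, split $\sum_{L\le k<K}P(v_k-v^{\pi_{k-L}})^2$ into residue classes modulo $L$. By Lemma 7 and Azuma's inequality in each class, the sum is at most
$$\square KH^2/\bar M+\square H^2\sqrt{KL\iota}\le\square KH^2/\bar M.$$
Decompose $v_k=v^*+(v^{\pi_{k-L}}-v^*)+(v_k-v^{\pi_{k-L}})$, and bound the first $L$ variances by $H^2$. This gives
$$\sum_{k<K}\mathrm{Var}(v_k)\le3K\,\mathrm{Var}(v^*)+\square KH^2/\bar M.$$

Third, Freedman's inequality now gives
$$|E_K|\le\square\sqrt{K\iota/M}\,\Big(\sqrt{\mathrm{Var}(v^*)}+H/\sqrt{\bar M}\Big)+\square H\iota.$$
By Lemma 7 and Cauchy–Schwarz, $\mathcal N^\pi\pi\sqrt{\mathrm{Var}(v^*)}\le\square H^{3/2}+H\|v^*-v^\pi\|_\infty$ for every $\pi$. Lemma 6 yields
$$\ell_K\le\square\sqrt{\frac{\iota}{MK}}\Big(\frac{H^2}{\sqrt{\bar M}}+H\ell_K\Big)+\frac{\square H^5\iota}{K}.$$
For $c_2$ large, the right side is at most $(\varepsilon+\ell_K)/2$. ∎

### 5.3 Proof of Corollary 2 (Range of Valid $\varepsilon$)

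By Theorem 1 we may assume $K>H$. In case (a), for small $c_3$, we have $M\le H$ and $KM^2\le(KM)^2/H\le c_1H^4/(\varepsilon\log H)^2$. So Theorem 1 applies.

In case (b), the same computation works if $K\ge H^2/(80\varepsilon)$. Otherwise, offer a choice between two deterministic paths. The first pays $1/4$ forever. The second pays a constant reward for $\lceil H/2\rceil$ steps and then nothing, with total value $H/4-2\varepsilon$.

By (1), the first path has score $(KH-\gamma H^2(1-\gamma^K))/4\le KH/4-0.15H^2$. The second has score at least $(K-H/2)(H/4-2\varepsilon)$, which is larger. Both outputs lose $2\varepsilon$. ∎

## 6 Conclusion

At small $\varepsilon$, running MDVI with $M\le H$ costs a factor $H/M$ over the minimax rate, up to logarithms, and no choice of regularization avoids this. The same example shows that the accuracy restriction of Kozuno et al. cannot be removed for either of their outputs.

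Our results leave three questions open. We do not locate the end of the valid range between $1/\sqrt H$ and $\sqrt H$. Corollary 2 is proven only for their algorithm, which has $\beta=\infty$. Theorem 2 uses a finite $\beta$, and we do not prove it for $\beta=\infty$.

## References

- Azar, Munos, Ghavamzadeh, Kappen (2011). Speedy Q-learning. NeurIPS.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning.
- Chen, Lu, Zhang (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Freedman (1975). On tail probabilities for martingales. Annals of Probability.
- Geist, Scherrer, Pietquin (2019). A theory of regularized Markov decision processes. ICML.
- van Hasselt (2010). Double Q-learning. NeurIPS.
- Jin, Karmarkar, Sidford, Wang (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
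- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. arXiv:2305.13185.
- Kozuno et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.
- Li, Wei, Chi, Gu, Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS.
- Li, Cai, Chen, Wei, Chi (2021). Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.
- Machado et al. (2018). Revisiting the Arcade Learning Environment. JAIR.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Vieillard et al. (2020). Leverage the average: an analysis of KL regularization in reinforcement learning. NeurIPS.

# Appendix

## A Tools from Probability Theory

Let $N$ be a martingale started at $0$, with $n$ increments bounded in absolute value by $U$ and total predictable variance $\langle N\rangle$. Azuma's inequality states that $\mathbb P(|N_n|\ge U\sqrt{2n\iota})\le2e^{-\iota}$. Freedman's (1975) inequality states that, for fixed $V>0$,
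$$\mathbb P\big(|N_n|\ge\sqrt{2V\iota}+2U\iota/3,\ \langle N\rangle\le V\big)\le2e^{-\iota}.$$
For sums of the errors $\xi_k$ we apply these bounds, and the next lemma, by revealing one sample at a time.

**Lemma 8.** *For $V>0$, $\ \mathbb E|N_n|\ge\dfrac{V\,\mathbb P(\langle N\rangle\ge V)}{4\max\{U,\sqrt V\}}$.*

*Proof.* Let $u=\max\{U,\sqrt V\}$. Stop $N$ when $|N|\ge u$, and call the final value $N'$. Then $\mathbb EN'^2$ is at least $V\,\mathbb P(\text{stopped})$, and also at least $V\,\mathbb P(\text{not stopped},\langle N\rangle\ge V)$. Average these bounds. Since $|N'|\le2u$, we have $\mathbb E|N_n|\ge\mathbb E|N'|\ge\mathbb EN'^2/(2u)$. ∎

## B Proof of Lemmas for Theorem 1

### B.1 Proof of Lemma 1 (Short Runs and High Temperatures)

Suppose $K\le100H$. At the first state, one action starts a path that pays $\gamma^K/2$ at all times $t\ge0$. The other starts a path that pays $0$ before time $K$ and $1$ from then on. Elsewhere the two actions coincide. Since $q_k$ sees only rewards before time $k$, $\pi_K$ takes the first path with probability at least $1/2$. The loss is at least $\gamma^KH/4\ge cH>\varepsilon$.

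Suppose $\beta T\le H/(4\varepsilon)$. Take one state with rewards $0$ and $4\varepsilon/H$. Every $\pi_k$ with $k\le K$ takes the worse action with probability at least $1/(1+e)>1/4$. ∎

### B.2 Proof of Lemma 2 (The Recursion)

If $\beta<\infty$ then $H\kappa\le H/(\beta T)\le4\varepsilon\le1/4$, and otherwise $\kappa=0$. The function $v_1=w_1$ has span at most $2$ and is smallest at $\bot$. By (2) and induction, $v_k$ has span at most $3H$, and $v_k(\bot)\le\min v_k+H\kappa$.

So at a state with a dummy, the dummy's $q_k$ is lower than the other action's by at least $1/2$. Call the excess of $w_k$ over the other action's score the *bonus*. It lies in $[0,\beta^{-1}e^{-\beta A_k/2}]$ and vanishes if $\beta=\infty$. For $\beta<\infty$ and $k\ge K/4$ it is at most
$$Te^{-H/(32\varepsilon)}\le H^4\varepsilon^{-2}e^{-H/(32\varepsilon)}\le H^{-4}.$$

By (1), $w_{k+1}(x_{a,m})=\gamma(S_{a,k}+\varphi_{a,m,k})$ for $m\ge1$. Up to a bonus, $w_{k+1}(x_{a,0})=\gamma S_{a,k}$ and $w_{k+1}(x'_m)=\gamma w_k(x_{3,m})$. Substituting into (1) at $z_a$ gives (5). The term $e_{a,k}$ consists of bonuses from the last three iterations, with total weight at most $3$, plus
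$$\gamma\,\tfrac{1-\gamma^a}{2}\,\big(w_{k-1}(\oplus)+w_{k-1}(\ominus)\big).$$
The rewards cancel in the last bracket, leaving a discounted sum of bonuses. Hence $0\le e_{a,k}\le\square/\beta$. In the graded MDP $K\ge H^2$, so for $k\ge K/3$ we get $e_{a,k}\le\square(H^{-4}+K\gamma^{K/12})\le H^{-2}$.

For $k\ge K/4+1$, the difference $f_k=v_k(\oplus)-v_k(\ominus)$ satisfies $f_k=\frac12+\gamma f_{k-1}+O(H^{-4})$. Since $K>100H$ and $|f_k|\le3H$, we have $f_{k-1}\ge H/3$ for $k\ge K/3$. At the other successors of $z_a$, $v_{k-1}$ equals
$$\gamma^{a-1}(\nabla S_{a,k-a}+\nabla\varphi_{a,m,k-a})+O(H^{-4}),$$
where $\varphi_{a,0}=0$.

For the lower bound in (6), add the variance contributions within these two groups of successors, using $1-\gamma^a\asymp1/H$ and $p_0\ge1/2$. For the upper bound, take the second moment about the value at $m=0$. ∎

### B.3 Proof of Lemma 3 (Errors Force Gains)

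For either ordering $(a,b)$, put $y=S_a-S_b$ and $Y=Q_bE_a-Q_aE_b$. Reversing the order only changes their signs. Since $Q_b(1-B^a)=Q_a(1-B^b)=Q_aQ_b(1-B)$, equation (5) gives
$$Y=Q_aB^b\Phi_b-Q_bB^a\Phi_a+Q_aQ_b(1-B)y+Q_ae_b-Q_be_a.\tag{7}$$
The term $m=1$ shows that $|y_k|\le T\theta_1+4(\Phi_{2,k}+\Phi_{3,k})$. In the plain MDP $\theta_1=0$, and the lemma follows from (7) and (3).

In the graded MDP, $|\nabla y_k|\le3H$ gives $|y_k|\le3HT$ and $|y_k-y_{k-1}|\le6H$. So the arguments of $\phi$, and hence $\Phi_a$ and $\Phi_b$, move by at most $7H$ per iteration. Also $|\alpha-\rho|\le2/H$, so $|((1-B)y)_k|\le3H+2|y_{k-1}|/H$. Therefore (7) gives
$$|Y_k-a\Phi_{b,k}+b\Phi_{a,k}|\le\square\Big(H+\frac{T\Delta+\Phi_{a,k}+\Phi_{b,k}}H\Big).\tag{8}$$
The lemma follows from (4). ∎

### B.4 Proof of Lemma 4 (A Gap Creates Variance)

All probabilities are conditional on $\mathcal F_k$. Let $\eta$ be a small absolute constant. In Steps 1–4, $c$ and $\square$ do not depend on $\eta$. Note that $n\le T/8$, so $\alpha^n\ge7/8$.

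If $g\le g_0/\eta^2$, then (6) bounds the sum below by $cn\nu\ge cgg_0\ge c\eta^2g^2$. So assume $g=|Z_k|>g_0/\eta^2$. Use the notation of B.3, ordered so that $\mathbb EY_{k+2}=g$. We call $a$ the *leader*.

In the plain MDP we now have $\beta=\infty$. Thus $\Phi_b=y^+/4$, $\Phi_a=y^-/4$ and $e_a=e_b=0$.

Put $\lambda=1$ in the plain MDP and $\lambda=g/(T\Delta)$ in the graded MDP. Let $R^2=\min\{\eta gg_0,\ H\nu/\eta\}$. Then
$$\nu^2/\eta\le R^2\le\eta n\nu,\qquad R\le\eta g,\qquad\lambda nR^2\ge\eta Mg^2.\tag{9}$$
For the last inequality, (3) gives $gg_0\ge Mg\Delta$ and $H\nu\ge MT\Delta^2\ge Mg\Delta$. This settles the plain case. In the graded case $gg_0\ge H\nu$ by (4), so $R^2\ge\eta MT\Delta^2$.

Define the events
$$\mathcal G_j=\big\{|E_{a',l}-\alpha^{l-k}E_{a',k}|\le\eta g\ \text{ for }a'\in\{2,3\},\ k<l\le j\big\},$$
$$\mathcal L_j=\{y_i\ge0\ \text{ for }j-6\le i\le j\}.$$
On $\mathcal G_j$, for $k+2\le l\le j$, we have $|\xi_{a',l}|\le2\eta g$ and $Y_l\ge\frac78g-5\eta g\ge g/2$. Let $I=\{k+20,\dots,k+n-3\}$. Since $n\ge\eta^{-2}$, we have $|I|\ge n/2$.

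**Step 1: changes in $y$ create variance.** We claim that for $j\in I$, on $\mathcal G_j$,
$$M(V_{2,i+2}+V_{3,i+3})\ge c\lambda\big((\nabla y_i)^2+1\big)\qquad(k+2\le i\le j).\tag{10}$$
In the plain MDP this follows from (6) and $\nabla y=\nabla(y^+)-\nabla(y^-)$.

In the graded MDP, let $h=32A_{i+1}\varepsilon/H$ and $t_m=y_i-(2J-m)h$, so that $\varphi_{b,m,i}=\phi(t_m)$. By (3) and (4), $\max\{8H,1/(\gamma\beta)\}\le h\le T\Delta$. Hence $\phi(t)\le t^++he^{-|t|/h}$.

From (8), $Y_i\ge g/2$ and $H+T\Delta/H\le2g_0$, we get $\Phi_{b,i}\ge g/10$. This forces $y_i\ge0$, since otherwise $\Phi_{b,i}\le he^{-J}\le g_0$. Consequently,
$$\mathcal G_j\subset\mathcal L_j\quad\text{in the graded MDP, for }k+8\le j<K.\tag{11}$$

Let $l\ge1$ be the least integer with $t_l\ge h$, extending the formula for $t_m$ beyond $J$. If $l\ge2$, then $t_m<(m-l+2)h$ for all $m$. As $2<e$,
$$\Phi_{b,i}\le\square\,2^{-l}h\sum_{m\in\mathbb Z}2^{-m}(m^++e^{-|m|})\le\square\,2^{-l}h.$$
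Thus $2^{-l}\ge c\lambda$, which also holds if $l=1$. Since $\lambda\ge1/H$, this gives $l\le J$.

The argument of $\varphi_{b,l}$ is at least $8H$ at time $i$, so it is nonnegative at time $i-1$. On $[0,\infty)$ we have $\phi'\ge1/2$. For all $t$,
$$0\le\phi(\alpha t)-\alpha\phi(t)\le(1-\alpha)\phi(0)\le1.\tag{12}$$
The first inequality is $(1+x)^\alpha\le1+x^\alpha$, and the second is convexity. Applying $\nabla$ to the argument of $\varphi_{b,l}$ gives $\nabla y_i-\theta_l$. Hence $|\nabla\varphi_{b,l,i}|\ge\frac12|\nabla y_i|-2$, and (6) proves (10).

**Step 2: the leader's oscillation shows up in $\nabla y$.** Let $d=(1-B)\nabla S_a$. By (5),
$$Q_ad=\xi_a+B^a\nabla\Phi_a+\nabla e_a,\qquad Q_bd=\xi_b+\nabla\Gamma+\nabla e_b,\tag{13}$$
where $\Gamma=(1-B^b)y+B^b\Phi_b$.

Let $\omega$ be a primitive $a$-th root of unity. Put $D=d$ if $a=2$, and $D=(1-\bar\omega B)d$ if $a=3$. Then $(1-\omega B)D=Q_ad$ and $|d_j|\le2|D_j|$. Define $U_j=\min\{|D_j|^2,R^2\}$ on $\mathcal L_j$, and $U_j=R^2$ off $\mathcal L_j$. We claim that for $j\in I$, on $\mathcal G_j$,
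$$U_j\le\square\sum_{i=j-10}^j\big((\nabla y_i)^2+\xi_{2,i}^2+\xi_{3,i}^2+1\big).\tag{14}$$

On $\mathcal L_j$, use $d=Q_3d-BQ_2d$ and (13). By (12), both $|\nabla\Phi_a|$ and $|\nabla\Phi_b|$ are at most $|\nabla y|+2$, and (14) follows.

Off $\mathcal L_j$, the MDP is plain by (11), and $y_i<0$ for some $i\in[j-6,j]$. Equation (7) reads
$$Y=Q_a(1-\tfrac34B^b)y^+-Q_b(1-\tfrac34B^a)y^-.$$
Let $\mu=\max_{i-3\le l\le i}|\nabla y_l|$. Then $y_{i-m}=\alpha^{-m}y_i+O(\mu)$ for $0\le m\le4$. Since $\frac34(\rho/\alpha)^a<1$, we get $Y_i\le\square\mu$. So $\mu\ge cg\ge cR$, which proves (14).

**Step 3: a small oscillation cannot change the leader.** Let $j\in I$. On $\mathcal L_j$ we have $|\nabla\varphi_{a,m,i}|\le H^{-2}$ for $j-5\le i\le j$. In the plain MDP these terms vanish. In the graded MDP, the arguments of $\phi$ are at most $-J/(\gamma\beta)$ and move by at most $7H$. In that region $\phi'\le H^{-4}$ and $(1-\alpha)\phi\le H^{-4}$.

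By (6) and (13), on $\mathcal L_j$,
$$V_{a,j+1}\asymp\nu,\qquad D_l=\omega\rho D_{l-1}+\xi_{a,l}+O(H^{-2})\quad(j-2\le l\le j+1).\tag{15}$$

We claim that on $\mathcal L_j\cap\mathcal G_{j+1}$, the bound $|D_{j+1}|\le R$ implies $\mathcal L_{j+1}$. By (11), only the plain MDP needs an argument. Running (15) backwards gives $|d_l|\le\square\eta g$ for $j-2\le l\le j+1$. By (13), $|\nabla\Gamma_{j+1}|,|\nabla\Gamma_j|\le\square\eta g$.

Suppose $y_{j+1}<0$. Then $\Gamma_{j+1}=y_{j+1}-\frac34\rho^by_{j+1-b}<0$, and so $\Gamma_j,\Gamma_{j-1}\le\square\eta g$. On $\mathcal L_j$, equation (7) gives $Y_{j+1}=(Q_a\Gamma)_{j+1}\le\square\eta g$. For small $\eta$ this contradicts $Y_{j+1}\ge g/2$.

**Step 4: the oscillation builds up.** For complex $u$, let $\psi(u)=(|u|^2-|u|^4/R^2)^+$. This function is $2R$-Lipschitz, takes values in $[0,R^2]$, and vanishes for $|u|\ge R$. For a real centered $\xi$ with variance $V$, expanding the powers gives
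$$\mathbb E\psi(u+\xi)\ge|u|^2-\frac{|u|^4}{R^2}+V-\frac{10|u|^2V+2\mathbb E\xi^4}{R^2}.$$
Given $\mathcal F_j$, the error $\xi_{a,j+1}$ is a sum of independent centered terms bounded by $3\nu$. So on $\mathcal L_j$ its fourth moment is at most $\square\nu^3\le\square\eta\nu R^2$.

Apply the expansion with $u=\omega\rho D_j$, and use (15) and $1-\rho^2\le4/H\le4\nu/(\eta R^2)$. For small $\eta$ and large $H$, there are absolute constants $0<c_*\le C_*$ such that on $\mathcal L_j$,
$$\mathbb E[\psi(D_{j+1})|\mathcal F_j]\ge\psi(D_j)+\nu\Big(c_*-\frac{C_*U_j}{\eta R^2}\Big).$$
When $|D_j|\ge R$ this is trivial, because the right side is negative.

Let $\Psi_j=\mathbf 1_{\mathcal G_j\cap\mathcal L_j}\psi(D_j)$. On $\mathcal G_j\cap\mathcal L_j$, Step 3 gives $\Psi_{j+1}\ge\psi(D_{j+1})-R^2\mathbf 1_{\mathcal G_j\setminus\mathcal G_{j+1}}$. Elsewhere $\Psi_{j+1}\ge0=\Psi_j$. Since $U_j=R^2$ off $\mathcal L_j$,
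$$\mathbb E\Psi_{j+1}-\mathbb E\Psi_j\ge\nu\,\mathbb E\Big[\mathbf 1_{\mathcal G_j}\Big(c_*-\frac{C_*U_j}{\eta R^2}\Big)\Big]-R^2\,\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1}).$$
Sum over $j\in I$, and put $W=\sum_{j\in I}\mathbf 1_{\mathcal G_j}U_j\le nR^2$. Using $R^2\le\eta n\nu$, we obtain
$$\frac{C_*\,\mathbb EW}{\eta R^2}\ge\frac{c_*n}2\,\mathbb P(\mathcal G_{k+n})-2\eta n.\tag{16}$$

**Step 5: conclusion.** Fix $\eta\le c_*/16$ small enough for the previous steps. With sums over $k<j\le k+n$, put
$$\Sigma=\sum(V_{2,j}+V_{3,j}),\qquad\Sigma'=\sum(\xi_{2,j}^2+\xi_{3,j}^2).$$
Suppose $\mathbb P(\Sigma>\zeta g^2)\le\zeta$. We derive a contradiction for a small absolute constant $\zeta$.

Stop both error sequences just before the predictable partial sums of $\Sigma$ exceed $\zeta g^2$. Doob's inequality gives $\mathbb P(\mathcal G_{k+n}^c)\le\zeta+\square\zeta/\eta^2\le1/2$. Then (16) gives $\mathbb EW\ge cnR^2$, so $W\ge cnR^2$ with probability at least $c$.

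By (10) and (14), $\lambda W/M\le\square(\Sigma+\Sigma')$. With (9), this gives $\mathbb P(\Sigma+\Sigma'\ge c'g^2)\ge c'$ for a constant $c'$ independent of $\zeta$. But Markov's inequality for the stopped sums bounds this probability by $\zeta+2\zeta/c'$. For small $\zeta$ this is a contradiction. ∎

### B.5 Proof of Lemma 5 (Growth of the Gap)

Fix $k$. The process $\widetilde Z_j=\alpha^{k-j}Z_j$, $j\le k$, is a martingale, and a single sample changes it by at most $9\nu$.

*Short memory.* By (6), the iterations with $k-j\le T/8$ contribute predictable variance at least $cT\nu$ through $\xi_2$. Lemma 8 gives $\mathbb E|Z_k|\ge c\min\{T,\sqrt{T\nu}\}$. This is at least $cT\Delta$, since $\Delta\le1$ and $T\Delta^2\le100\nu$.

*Long memory.* Let $G=T\Delta/10$ and $\tau_0=k-\lfloor T/4\rfloor\ge K/2$. As long as $|Z_{\tau_i}|\le G$ and $\tau_i\le k-T/8$, put
$$g^{(i)}=\max\{|Z_{\tau_i}|,g_0\},\qquad\tau_{i+1}=\tau_i+\lceil g^{(i)}/\Delta\rceil\le k.$$
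Let $\tau$ be the last of these times. Lemmas 4 and 8, with $\nu\le g_0$ and $\alpha^{k-\tau_0}\ge3/4$, give
$$\mathbb E\big[|\widetilde Z_{\tau_{i+1}}-\widetilde Z_{\tau_i}|\ \big|\ \mathcal F_{\tau_i}\big]\ge cg^{(i)}.$$

Let $f$ be the even convex function with $f(0)=f'(0)=0$ and $f''(z)=\mathbf 1\{|z|\le2G\}/(g_0+|z|)$. By (3),
$$f(z)\le|z|\log(1+2G/g_0)\le|z|\log H.$$
If $\max\{|z|,g_0\}\le g\le G$, then $f''\ge1/(3g)$ on $[z-g,z+g]$. Hence
$$f(z+x)\ge f(z)+f'(z)x+\chi(|x|)/(3g),$$
where $\chi(t)=\int_0^t\min\{s,g\}\,ds$ is convex and increasing.

By Jensen's inequality, stage $i$ increases $f(\widetilde Z)$ in conditional expectation by at least $cg^{(i)}\ge c\Delta(\tau_{i+1}-\tau_i)$. Therefore
$$\mathbb E|Z_k|\ge\mathbb E|\widetilde Z_\tau|\ge\max\Big\{\frac{c\Delta\,\mathbb E(\tau-\tau_0)}{\log H},\ \frac34G\,\mathbb P(|Z_\tau|>G)\Big\}.$$
On every outcome, either $|Z_\tau|>G$ or $\tau-\tau_0\ge T/10$. One of these has probability at least $1/2$, which proves the lemma. ∎

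## C Proof of Lemmas for Theorem 2

### C.1 Proof of Lemma 6 (Error Propagation)

For $\alpha=1$, equation (1) reads $s_k=kr+E_k-\gamma Pv_k+\gamma Pw_k$. Substitute this into $\pi_*s_k-\beta^{-1}\log A\le w_k\le\pi_ks_k$ and iterate. We obtain
$$kv^*+\mathcal N^{\pi_*}\pi_*E_k-H^2-H\beta^{-1}\log A\ \le\ w_k\ \le\ kv^{\pi_k}+\mathcal N^{\pi_k}\pi_kE_k+H^2.$$
Comparing the two sides, with $\beta=H^{-4}$, proves the lemma. ∎

### C.2 Proof of Lemma 7 (Second Moment of the Value Estimate)

The first claim is the total variance bound of Azar et al. (2013), which we prove for completeness. With $q^\pi=r+\gamma Pv^\pi$,
$$\gamma^2\pi(Pv^\pi)^2=\pi(q^\pi-r)^2\ge(v^\pi)^2-2H.$$
So $\gamma^2\pi\,\mathrm{Var}(v^\pi)\le(\gamma\pi P-I)(v^\pi)^2+2H$. Applying $\mathcal N^\pi$ proves the claim.

The second claim is trivial for $M=1$, so let $M\ge2$ and $\pi=\pi_{k-L}$. Differentiating the softmax along the segment from $s_{j-1}$ to $s_j$ shows that $\|\pi_j(\cdot|x)-\pi_{j-1}(\cdot|x)\|_1\le\beta H$. By (2), $|v_j-\pi q_j|\le L\beta H^2$ for $k-L<j\le k$.

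Define $u_{k-L}=v^\pi$ and $u_j=\pi(r+\gamma\widehat P_{j-1}u_{j-1})$, using the algorithm's own samples. By contraction,
$$\|v_k-u_k\|_\infty\le2\gamma^LH+L\beta H^3\le\square\sqrt H.$$
Let $f_j=u_j-v^\pi$. By Jensen's inequality,
$$\mathbb E[f_j^2|\mathcal F_{j-1}]\le\gamma^2\pi\Big((Pf_{j-1})^2+\frac{2\,\mathrm{Var}(f_{j-1})+2\,\mathrm{Var}(v^\pi)}M\Big).$$
Since $M\ge2$, the right side is at most $\gamma^2\pi Pf_{j-1}^2+2\gamma^2\pi\,\mathrm{Var}(v^\pi)/M$. Unrolling from $f_{k-L}=0$ and using the first claim gives $\mathbb E[f_k^2|\mathcal F_{k-L}]\le4H^2/M$. The lemma follows because $H^2/M+H\le2H^2/\bar M$. ∎
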